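\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[a4paper,margin=1.1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{booktabs}
\usepackage{hyperref}
\hypersetup{colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue}

\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\diam}{\operatorname{diam}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cL}{\mathcal L}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cT}{\mathcal T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cR}{\mathcal R}
\newcommand{\cD}{\mathcal D}
\newcommand{\eps}{\varepsilon}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
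\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{Physics-Informed Policy Iteration on a Fixed Domain:
A Sharp Contraction Factor and Interior Error Bounds for All Iterations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We analyze inexact policy iteration for discounted
Hamilton--Jacobi--Bellman equations when every policy is evaluated on one
bounded domain and no boundary values are given. Kim, Kim, Kim and Cho bounded
the interior error of this scheme for finitely many steps, assuming a small
feedback constant, strongly concave rewards, and exponential convergence of the
exact iteration. We remove these three assumptions and the limit on the number
of steps. The main tool is a comparison lemma which shows that Howard's
iteration contracts the error by the factor
$q_*=2K/(K+\sqrt{K^2+8\lambda})$, where $\lambda$ is the discount rate and $K$
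is the range of the controlled drift in units of the noise. This factor is
optimal, and it involves neither the dimension $d$ nor the uncontrolled drift.
The resulting interior estimate accepts inexact greedy steps and residuals in
any $L^p$ with $p>1$, including the least-squares loss. For residuals sampled
along trajectories, every moment of order $p>1/(1-q_*)$ gives a pointwise bound
with explicit coefficients independent of $d$, and this threshold is sharp.
Under the concavity hypotheses of the earlier theorem, the iteration error
decays doubly exponentially and the closed-loop loss is quadratic in the
residual.
\end{abstract}

\noindent\textbf{Keywords:} policy iteration; controlled diffusions;
Hamilton--Jacobi--Bellman equation; physics-informed neural networks; maximum
principle; interior error estimates

\section{Introduction}

Policy iteration (PI) computes the value function $V$ of a stochastic control
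problem by solving one linear equation for each of a sequence of feedback laws
\citep{howard1960}. In high dimension these equations can be handed to a
physics-informed neural network \citep{raissi2019}, which gives the method
known as PINN-PI. Each network $\tilde v_n$ is trained on a bounded set
$\Omega\subset\R^d$ on whose boundary the correct values are unknown. Every
step therefore commits a residual error inside $\Omega$ and an error of order
one on $\partial\Omega$, and both are passed to the next policy through
$\nabla\tilde v_n$.

\citet[Theorem~6.14]{kim2025} estimated the combined effect on a set
$D\Subset\Omega$. If the residuals are at most $\bar\tau$ in $L^p(\Omega)$ for
some $p>d$, their bound has the form
\begin{equation}\label{eq:old}
\|\tilde v_n-V\|_{L^\infty(D)}
\le C\big(\bar\tau+\gamma^{n-1}+\rho_{\mathrm{PI}}^n
+e^{-\kappa\varrho_0/\sqrt d}+e^{-\kappa\varrho_1/\sqrt d}\big)
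\quad\text{if }\dist(D,\partial\Omega)\ge\varrho_0+n\varrho_1 ,
\end{equation}
where $\varrho_0,\varrho_1\ge2$ and $\kappa$ is the one-dimensional attenuation
rate. The rate $\rho_{\mathrm{PI}}<1$ of exact PI is assumed. The feedback
constant $\gamma$ is not explicit and is assumed to be below one, and the greedy
map must be Lipschitz. Because each step uses up a layer of the buffer, a given
$\Omega$ supports only finitely many steps.

We show that none of these restrictions is needed. Instead of following the
distance between the neural and the exact iterates, we compare the error
$V-\tilde v_n$ with the increment $\tilde v_{n+1}-\tilde v_n$. The two functions
are driven by the same nonnegative source, under two different drifts. A
geometric mean of the increment and of the current error bound is concave enough
to absorb the difference of the drifts. The maximum principle then shows that
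each step removes a fixed fraction of the error. No gradient estimate enters
this argument, so the domain does not have to shrink. With
$\varrho=\dist(D,\partial\Omega)$ and $\Omega$ a box, for example, we obtain
\[
\|\tilde v_n-V\|_{L^\infty(D)}
\le q_*^n\|\tilde v_0-V\|_{L^\infty(\Omega)}
+C\bar\tau+C(1+\kappa\varrho)e^{-\kappa\varrho}
\qquad\text{for all }n\ge0,
\]
whenever $p>\max\{1,d/2\}$, with the explicit factor $q_*<1$
of~\eqref{eq:qstar}.

\paragraph{Contributions}
\begin{itemize}
\item Exact PI contracts the sup-norm error by $q_*$, with no smallness
condition on the control and no large-discount condition
(Theorem~\ref{thm:ideal}). No smaller factor is possible
(Proposition~\ref{prop:sharp}).
\item PINN-PI satisfies interior bounds for all $n$ on a fixed domain, with
nonunique or inexact greedy steps and no concavity (Theorem~\ref{thm:main}). An
$L^p$ residual controls the $W^{2,p}$ error for every $1<p<\infty$, and the
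boundary term decays at the rate $\kappa$ in place of $\kappa/\sqrt d$.
\item For residuals sampled along trajectories, the required moment and the
coefficients of the bound are determined by $K$ and $\lambda$
(Theorem~\ref{thm:main}(iii)). We identify the critical moment
(Proposition~\ref{prop:threshold}).
\item Under the structural hypotheses of \citet{kim2025}, the terms
$\gamma^{n-1}+\rho_{\mathrm{PI}}^n$ can be replaced by $\chi^{2^n}$ with
$\chi<1$, whatever the size of $\gamma$. The residual then enters the
closed-loop loss as $\bar\tau^2$ (Theorem~\ref{thm:quadratic}).
\end{itemize}

\section{Related Work}

\paragraph{Policy iteration for controlled diffusions}
The interpretation of PI as a Newton method is developed in
\citet{puterman1979}. Convergence for discounted diffusions is proved by
\citet{jacka2017}. On a finite horizon, \citet{kerimkulov2020} obtain a
geometric rate and stability, \citet{gomes2026} obtain global geometric and
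local quadratic rates, and \citet{miao2026} treats controlled diffusion
coefficients. On an infinite horizon, the rates of \citet{tran2024} and
\citet{ma2024} for entropy-regularized problems require a large discount.
\citet{wangzhou2027} allow controlled diffusion coefficients of linear growth
and prove algebraic rates in weighted sup norms. Their proof relates the error
at a state to the next improvement at that state through a switching argument,
and it is the closest precedent we know for our approach. In our setting the
diffusion is uncontrolled, and we obtain a geometric rate with the best
constant. Lemma~\ref{lem:key} was suggested by Girsanov's theorem and by maximal
agreement couplings \citep{vollering2016,ernst2019}, although its proof is
analytic.

\paragraph{Approximate policy iteration and neural PDE solvers}
For Markov decision processes, approximate monotonicity and the contraction of
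the Bellman operator give error bounds that are uniform in $n$
\citep{bertsekas1996,munos2003}. Our recursion follows that pattern, with
Lemma~\ref{lem:key} in the role of the Bellman contraction. Monotone
discretizations have such a contraction, but its factor tends to one as the mesh
is refined \citep{cho2026}. Neural finite-difference schemes with greedy gaps or
nonunique selectors are analyzed in \citet{kim2026a,kim2026b} and, in $L^2$ on a
finite horizon, in \citet{yang2026}. \citet{ito2021} prove superlinear $H^2$
convergence of an inexact neural PI for boundary value problems.
\citet{jiao2026} allow errors in both steps for entropy-regularized problems.
\citet[Theorem~E.3]{yao2026} bound the interior loss of approximately improved
policies by a local $L^{2d}$ residual when the discount is large.
\citet{wang2022} show that an $L^2$ loss can fail for Hamiltonians of
superlinear growth; ours are Lipschitz in the gradient because the control set
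is compact. The setting of this paper, the Lyapunov framework, and the use of
exponential barriers in place of boundary data are due to \citet{kim2025}. They
list barriers adapted to dissipative drifts and approximate greedy updates as
open directions, and both are covered below.

\section{Infinite-horizon stochastic optimal control}

A controller chooses $a_t\in A$ in
$\mathrm dX_t=b(X_t,a_t)\,\mathrm dt+\sigma\,\mathrm dW_t$ to maximize
$\mathbb E_x\int_0^\infty e^{-\lambda t}L(X_t,a_t)\,\mathrm dt$, where
$\lambda>0$. With $\Sigma=\sigma\sigma^\top$, the Hamilton--Jacobi--Bellman
equation is
\begin{equation}\label{eq:hjb}
\lambda V-\tfrac12\tr(\Sigma D^2V)-H(x,\nabla V)=0\quad\text{in }\R^d,
\qquad
H(x,\xi):=\max_{a\in A}\{b(x,a)\cdot\xi+L(x,a)\}.
\end{equation}
Like \citet{kim2025}, we define all value functions through their equations.

\paragraph{Notation}
A policy is a Borel map $\alpha:\R^d\to A$, and actions are identified with
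constant policies. We write $b_\alpha=b(\cdot,\alpha(\cdot))$,
$L_\alpha=L(\cdot,\alpha(\cdot))$, and
\begin{align*}
\cL^\alpha u&:=\tfrac12\tr(\Sigma D^2u)+b_\alpha\cdot\nabla u,
&P_\alpha u&:=\lambda u-\cL^\alpha u,\\
\cT[u,\alpha]&:=P_\alpha u-L_\alpha,
&\cG[u,\alpha]&:=H(\cdot,\nabla u)-b_\alpha\cdot\nabla u-L_\alpha\ge0 .
\end{align*}
The policy $\alpha$ is greedy for $u$ if $\cG[u,\alpha]=0$. For any two
policies,
\begin{equation}\label{eq:switch}
\cT[u,\alpha]-\cT[u,\beta]=\cG[u,\alpha]-\cG[u,\beta].
\end{equation}
For an open set $U$ let
$\cW(U):=C(\overline U)\cap\bigcap_{p<\infty}W^{2,p}_{\mathrm{loc}}(U)$, a
subspace of $C^1(U)$. Differential inequalities hold almost everywhere.

\begin{assumption}[Standing assumptions]\label{ass:main}
\leavevmode
\begin{enumerate}
\item[(A1)] \textbf{Coefficients.} The set $A\subset\R^m$ is nonempty and
compact. The functions $b$ and $L$ are Borel in $x$ and continuous in $a$, and
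$\max_a(|b(\cdot,a)|+|L(\cdot,a)|)\in L^\infty_{\mathrm{loc}}(\R^d)$.
\item[(A2)] \textbf{Diffusion.} The matrix $\sigma\in\R^{d\times d}$ is constant
and invertible. The largest eigenvalue of $\Sigma$ is denoted by $\Lambda$.
\item[(A3)] \textbf{Control range.} There is $K>0$ with
$|\sigma^{-1}(b(x,a)-b(x,a'))|\le K$ for all $x,a,a'$.
\item[(A4)] \textbf{Lyapunov weights.} There are $\Psi,\Phi\in C^2(\R^d)$ with
$\Psi,\Phi\ge1$ and $\Psi/\Phi\to0$ at infinity, and constants $C_L>0$ and
$C_\Psi,C_\Phi\in[0,\lambda)$, such that $|L(\cdot,a)|\le C_L\Psi$,
$\cL^a\Psi\le C_\Psi\Psi$ and $\cL^a\Phi\le C_\Phi\Phi$ for all $a\in A$.
\end{enumerate}
\end{assumption}

These conditions are in force throughout. They follow from
\citet[Assumption~3.2]{kim2025}, where $b$ is $B_a$-Lipschitz in $a$, so that any
positive $K\ge\|\sigma^{-1}\|B_a\diam A$ is admissible. We do not need convexity
of $A$, smoothness in $a$, or concavity of $L$. Condition (A3) is used in the
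form
\begin{equation}\label{eq:K}
|P_\alpha u-P_\beta u|\le K|\sigma^\top\nabla u| .
\end{equation}
The two constants that govern our estimates are
\begin{equation}\label{eq:qstar}
q_*:=\frac{2K}{K+\sqrt{K^2+8\lambda}}\in(0,1),
\qquad
p_*:=\frac1{1-q_*}.
\end{equation}
They satisfy $2\lambda q_*^2=(1-q_*)K^2$ and $(p_*-1)^2/p_*=K^2/(2\lambda)$. In
particular, $1<p_*-K^2/(2\lambda)<2$.

We use three facts from \citet{gt2001} about operators
$Pu=cu-\frac12\tr(\Sigma D^2u)-\mathbf b\cdot\nabla u$ with a constant $c\ge0$
and a bounded measurable field $\mathbf b$, on a bounded open set $U$. Here
$1<p<\infty$.
\begin{enumerate}
\item[(E1)] If $u\in\cW(U)$, $Pu\le0$ in $U$ and $u\le0$ on $\partial U$, then
$u\le0$ in $U$ (Theorem~9.1).
\item[(E2)] If $U$ is a ball, $P$ is an isomorphism from
$W^{2,p}(U)\cap W^{1,p}_0(U)$ onto $L^p(U)$ (Theorem~9.15 and Lemma~9.17).
\item[(E3)] If $U'\Subset U$, then
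$\|u\|_{W^{2,p}(U')}\le C(\|u\|_{L^p(U)}+\|Pu\|_{L^p(U)})$, and $C$ depends on
$\mathbf b$ only through a bound for $\|\mathbf b\|_{L^\infty}$ (Theorem~9.11).
\end{enumerate}

The next statement is Theorem~3.5 of \citet{kim2025}. We recall their argument,
since our hypotheses are weaker. Put $c_\Psi:=C_L/(\lambda-C_\Psi)$.

\begin{proposition}[Fixed-policy evaluation]\label{prop:wellposed}
Let $\alpha$ be a policy. If $u\in\cW(\R^d)$, $u=O(\Psi)$ and $P_\alpha u\le0$,
then $u\le0$. There is exactly one $v^\alpha\in\cW(\R^d)$ with
$v^\alpha=O(\Psi)$ and $\cT[v^\alpha,\alpha]=0$, and it satisfies
$|v^\alpha|\le c_\Psi\Psi$.
\end{proposition}

\begin{proof}
For $\eps>0$, the subsolution $u-\eps\Phi$ is negative on large spheres, hence
nonpositive everywhere by (E1). This proves comparison and uniqueness. By (E2)
and (E1), the problem $P_\alpha v=L_\alpha$ in $B_R$, $v=0$ on $\partial B_R$,
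has a solution with $|v|\le c_\Psi\Psi$. By (E3), these solutions converge along
a sequence $R\to\infty$, weakly in every $W^{2,p}_{\mathrm{loc}}$, to a solution
on $\R^d$.
\end{proof}

\section{Howard's Policy Improvement Algorithm}

Given a policy $a_0$, exact PI sets $v_n:=v^{a_n}$ and takes for $a_{n+1}$ any
policy that is greedy for $v_n$. Such a policy exists by the measurable maximum
theorem. We begin with the classical qualitative convergence.

\begin{proposition}[Monotone convergence]\label{prop:monotone}
Equation~\eqref{eq:hjb} has exactly one solution $V\in\cW(\R^d)$ with
$V=O(\Psi)$, and $V=\max_\alpha v^\alpha$. The iterates $v_n$ increase and
converge to $V$ in $C^1_{\mathrm{loc}}$.
\end{proposition}

\begin{proof}
By~\eqref{eq:switch}, $P_{a_{n+1}}(v_{n+1}-v_n)=\cG[v_n,a_n]\ge0$, so
$v_n\le v_{n+1}\le c_\Psi\Psi$. By (E3), the sequence converges in
$C^1_{\mathrm{loc}}$ and weakly in every $W^{2,p}_{\mathrm{loc}}$. Its limit
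solves~\eqref{eq:hjb}, because
\[
\lambda v_{n+1}-\tfrac12\tr(\Sigma D^2v_{n+1})
=H(\cdot,\nabla v_n)+b_{a_{n+1}}\cdot\nabla(v_{n+1}-v_n).
\]
Any solution $V=O(\Psi)$ satisfies $\cT[V,\alpha]=\cG[V,\alpha]\ge0$, with
equality when $\alpha$ is greedy for $V$. Hence $V=\max_\alpha v^\alpha$ by
Proposition~\ref{prop:wellposed}.
\end{proof}

From now on $a^*$ is a fixed policy that is greedy for $V$, and $P_*:=P_{a^*}$.

\begin{definition}[Weights]\label{def:weight}
For $q\in[q_*,1]$ let $\lambda_q:=\lambda-(1-q)K^2/(2q^2)$, which is
nonnegative, and
\[
\cM_qz:=\lambda_qz-\max_{a\in A}\cL^az-\frac{1-q}{q}K|\sigma^\top\nabla z| .
\]
A \emph{$q$-weight} on an open set $U$ is a nonnegative $E\in\cW(U)$ with
$\cM_qE\ge0$.
\end{definition}

The operator $\cM_q$ is superadditive and positively homogeneous. Hence the
$q$-weights form a convex cone, and this cone contains the nonnegative
constants. For $z\ge0$ and every policy $\alpha$ we have
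$P_\alpha z\ge\cM_1z\ge\cM_qz$.

In the following lemma, $f$ should be read as the current error and $w$ as the
next increment.

\begin{lemma}[One-step comparison]\label{lem:key}
Let $U$ be bounded and open, let $q\in[q_*,1)$, and let $E$ be a $q$-weight on
$U$. Let $\alpha,\beta$ be policies, and let $f,w\in\cW(U)$ satisfy
\[
P_\beta w\ge\max\{0,P_\alpha f\}\quad\text{in }U,
\qquad
w\ge\max\{0,f\}\quad\text{on }\partial U .
\]
If $f\le E$ in $U$, then $f-w\le qE$ in $U$.
\end{lemma}

\begin{proof}
By (E1), $w\ge0$. Adding $\eps>0$ to both $w$ and $E$ preserves the hypotheses,
so we may assume that $w,E>0$ on $\overline U$. Set
\[
\theta:=1-q,\qquad \Theta:=E^q(w/\theta)^\theta\in\cW(U),\qquad
O:=\{x\in U:w(x)<\theta E(x)\}.
\]

\emph{Step 1 (a supersolution).} Let $X=\sigma^\top\nabla\log E$ and
$Y=\sigma^\top\nabla\log w$. Every positive $y\in\cW(U)$ satisfies
$\cL^\alpha y/y=\cL^\alpha\log y+\frac12|\sigma^\top\nabla\log y|^2$. Applying
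this to $\Theta$, $E$ and $w$ gives
\[
\frac{P_\alpha\Theta}{\Theta}
=q\frac{P_\alpha E}{E}+\theta\frac{P_\alpha w}{w}+\frac{q\theta}2|X-Y|^2 .
\]
By~\eqref{eq:K}, $P_\alpha w/w\ge P_\beta w/w-K|X|-K|X-Y|$. Since
$\frac{q\theta}2t^2-\theta Kt\ge-\theta K^2/(2q)$ for all real $t$,
\[
\frac{P_\alpha\Theta}{\Theta}
\ge\theta\frac{P_\beta w}{w}
+q\Big(\frac{P_\alpha E}{E}-\frac\theta qK|X|-\frac{\theta K^2}{2q^2}\Big)
\ge\theta\frac{P_\beta w}{w}+q\frac{\cM_qE}{E}
\ge\theta\frac{P_\beta w}{w}.
\]
In $O$ we have $\theta\Theta/w=(\theta E/w)^q\ge1$. As $P_\beta w\ge0$, it
follows that $P_\alpha\Theta\ge P_\beta w\ge P_\alpha f$ in $O$.

\emph{Step 2 (comparison).} On $\partial O\cap U$ we have $w=\theta E$, so
$\Theta=E\ge f$. On $\partial O\cap\partial U$ we have $w\le\theta E$, so
$\Theta\ge w/\theta\ge w\ge f$. By (E1) and the weighted arithmetic--geometric
mean inequality, $f\le\Theta\le qE+w$ in $O$. In $U\setminus O$ we have
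$f\le E=qE+\theta E\le qE+w$.
\end{proof}

\begin{theorem}[Contraction of the exact iteration]\label{thm:ideal}
For all $c\ge0$ and $n\ge0$,
\begin{equation}\label{eq:ideal}
0\le V-v_n\le c\,\Phi+q_*^n\sup_{\R^d}(V-v_0-c\,\Phi)_+ .
\end{equation}
Moreover, $\|V-v_{n+1}\|_{L^\infty(\R^d)}\le q_*\|V-v_n\|_{L^\infty(\R^d)}$. If
$\Psi\le C_1\Phi^\vartheta$ for some $C_1>0$ and $\vartheta\in(0,1)$, then
\begin{equation}\label{eq:idealweighted}
V-v_n\le2c_\Psi C_1\,q_*^{(1-\vartheta)n}\,\Phi^\vartheta .
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $V-v_n\le c\,\Phi+E$ with a constant $E\ge0$. Put
$w=v_{n+1}-v_n\ge0$ and $f=V-v_n-(c+\eps)\Phi$. By~\eqref{eq:switch} and
$P_*\Phi\ge0$,
\[
P_*f\le-\cT[v_n,a^*]\le\cG[v_n,a_n]=P_{a_{n+1}}w .
\]
Also $f<0$ on large spheres. Lemma~\ref{lem:key} on large balls, followed by
$\eps\downarrow0$, gives $V-v_{n+1}\le c\,\Phi+q_*E$. This proves the first two
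claims.

For the last claim, use $V-v_0\le2c_\Psi C_1\Phi^\vartheta$ and
$\Phi^\vartheta\le(1-\vartheta)t^\vartheta+\vartheta t^{\vartheta-1}\Phi$, valid
for every $t>0$. Then~\eqref{eq:ideal} gives
\[
V-v_n\le2c_\Psi C_1
\big((1-\vartheta)q_*^nt^\vartheta+\vartheta t^{\vartheta-1}\Phi\big).
\]
At a given point $x$, choose $t=q_*^{-n}\Phi(x)$.
\end{proof}

For the polynomial weights $\Psi=(1+|x|^2)^r$ and $\Phi=(1+|x|^2)^s$ with
$s>r>0$, estimate~\eqref{eq:idealweighted} proves the exponential convergence
postulated in \citet[Assumption~4.2]{kim2025}. The neural analysis below relies
on Lemma~\ref{lem:key} directly and does not need the condition
$\Psi\le C_1\Phi^\vartheta$.

\section{Physics-Informed Policy Iteration (PINN-PI)}

Fix a bounded open training set $\Omega$. Given a policy $\tilde a_n$, PINN-PI
fits a smooth network $\tilde v_n$ by minimizing the mean square of
$\cT[\tilde v_n,\tilde a_n]$ over collocation points in $\Omega$. It then chooses
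a policy $\tilde a_{n+1}$ that is greedy, or nearly so, for $\tilde v_n$. We
record the errors of the two steps by
\[
r_n:=\cT[\tilde v_n,\tilde a_n],\qquad
\eta_n:=\cG[\tilde v_{n-1},\tilde a_n]\ \ (n\ge1),\qquad \eta_0:=0,\qquad
\zeta_n:=|r_n|+\eta_n .
\]
Thus $\zeta_n=|r_n|$ when the greedy step is exact. We write
$e_n:=V-\tilde v_n$ for the error and $\hat v_n:=v^{\tilde a_n}$ for the true
value of the $n$th policy.

\begin{assumption}[Surrogates]\label{ass:nn}
For each $n$, $\tilde v_n\in\cW(\Omega)$ and $\zeta_n\in L^\infty(\Omega)$.
Moreover, $M:=\sup_n\max_{\partial\Omega}|e_n|<\infty$.
\end{assumption}

The first two conditions hold for any $C^2$ network, and no uniform bound on
$\|\zeta_n\|_{L^\infty}$ is asked for. The last one holds when the network
outputs are uniformly bounded on $\partial\Omega$. Some bound of this kind is
unavoidable \citep[Remark~6.9]{kim2025}. We assume no uniform bound on the
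gradients.

\begin{lemma}[Error equations]\label{lem:identities}
Write $P_n:=P_{\tilde a_n}$, $h_n:=\cG[\tilde v_n,\tilde a_n]\ge0$ and
$g_n:=\cG[V,\tilde a_n]\ge0$. In $\Omega$, for $n\ge0$,
\begin{equation}\label{eq:err1}
P_*e_n\le h_n-r_n,\qquad P_ne_n=g_n-r_n,\qquad P_n(V-\hat v_n)=g_n ,
\end{equation}
and for $n\ge1$,
\begin{equation}\label{eq:err2}
P_n(e_{n-1}-e_n)=h_{n-1}-r_{n-1}+r_n-\eta_n,
\qquad
g_n\le(b_{a^*}-b_{\tilde a_n})\cdot\nabla e_{n-1}+\eta_n .
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:switch},
\[
\cT[\tilde v_n,a^*]\ge r_n-h_n,\qquad
\cT[V,\tilde a_n]=g_n,\qquad
\cT[\tilde v_{n-1},\tilde a_n]=r_{n-1}+\eta_n-h_{n-1}.
\]
The first four relations follow, since
$P_\alpha(u-u')=\cT[u,\alpha]-\cT[u',\alpha]$. The last one follows from
\[
g_n=(b_{a^*}-b_{\tilde a_n})\cdot\nabla V+L_{a^*}-L_{\tilde a_n}
=(b_{a^*}-b_{\tilde a_n})\cdot\nabla e_{n-1}+\eta_n-\cG[\tilde v_{n-1},a^*].
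\qedhere
\]
\end{proof}

\section{Interior error analysis and an estimate for all iterations}

We first construct supersolutions that carry the boundary error and the
residual. Lemma~\ref{lem:key} then propagates them through the iteration.
Assumption~\ref{ass:nn} holds throughout this section, and $\cD$ is an open ball
that contains $\Omega$. A constant is called \emph{structural} if it depends
only on $d,p,\sigma,\lambda,K$ and the drift bound $B_\Omega$.
Table~\ref{tab:notation} defines $B_\Omega$ and the other quantities we need.

\begin{table}[htbp]
\centering\small
\begin{tabular}{@{}lll@{}}
\toprule
Symbol & Definition & Role\\
\midrule
$B_\Omega$ & $\|\max_a|b(\cdot,a)|\|_{L^\infty(\Omega)}$ & drift bound\\
$\kappa$ & positive root of $\frac12\Lambda\kappa^2+B_\Omega\kappa=\lambda$
 & attenuation rate\\
$E_0$ & $\|e_0\|_{L^\infty(\Omega)}$ & initial error\\
$G$ & $\|\max_a\cG[V,a]\|_{L^\infty(\Omega)}$ & bound for every $g_n$\\
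$Q$ & $2c_\Psi\max_{\partial\Omega}\Psi$
 & bound for $V-\hat v_n$ on $\partial\Omega$\\
$\tau_n$ & $\|\zeta_n\|_{L^p(\Omega)}$ & residual and greedy gap at step $n$\\
$\bar\tau$ & $\sup_n\tau_n$ & largest such error\\
$S_n$ & $\sum_{k=0}^nq_*^{n-k}\tau_k$
 & accumulated error, at most $p_*\bar\tau$\\
\bottomrule
\end{tabular}
\caption{Quantities used in the interior estimates.}
\label{tab:notation}
\end{table}

We also set $\ell(0):=0$, $\ell(t):=t\log(e/t)$ for $0<t\le1$, and $\ell(t):=1$
for $t\ge1$. This function is concave and nondecreasing, and
$\min\{1,t\}\le\ell(t)\le4t^{3/4}$.

\subsection{Boundary barriers}

A \emph{barrier} is a nonnegative $\omega\in\cW(\Omega)$ with $\cM_1\omega\ge0$
in $\Omega$ and $\omega\ge1$ on $\partial\Omega$. The constant $1$ is an example.
A barrier is \emph{regular} if it is positive and
$|\nabla\omega|\le\kappa\omega$. Let $\varphi_d(t)$ be the mean of $e^{t\xi_1}$
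over the unit sphere $\{|\xi|=1\}\subset\R^d$, and put
\[
\omega_\varrho:=
\begin{cases}
\min\{1/\varphi_d(\kappa\varrho),\,2d\,e^{-\kappa\varrho}\}
&\text{if $\Omega$ is a box},\\
1/\varphi_d(\kappa\varrho)&\text{otherwise}.
\end{cases}
\]

\begin{lemma}[Attenuation at the full rate]\label{lem:barrier}
If $x_0\in\Omega$ and $\dist(x_0,\partial\Omega)\ge\varrho>0$, there is a
regular barrier with $\omega(x_0)\le\omega_\varrho$. Moreover,
\[
\omega_\varrho\le
\min\big\{2e^{-\kappa\varrho/\sqrt d},\;
C_d(1+\kappa\varrho)^{(d-1)/2}e^{-\kappa\varrho}\big\}.
\]
\end{lemma}

\begin{proof}
For $|\xi|=1$, the function $y=e^{\kappa\xi\cdot x}$ satisfies
\begin{equation}\label{eq:planewave}
\lambda y-\tfrac12\tr(\Sigma D^2y)-B_\Omega|\nabla y|\ge0,
\qquad |\nabla y|\le\kappa y .
\end{equation}
Both inequalities pass to positive combinations and averages. Since $\varphi_d$
increases on $[0,\infty)$, the function
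$\varphi_d(\kappa|x-x_0|)/\varphi_d(\kappa\varrho)$ is a regular barrier. For a
box $\prod_i(l_i,u_i)$, so is
$\sum_i(e^{-\kappa(x_i-l_i)}+e^{-\kappa(u_i-x_i)})$.

The map $s\mapsto\cosh(t\sqrt s)$ is convex and $\xi_1^2$ has mean $1/d$, so
$\varphi_d(t)\ge\cosh(t/\sqrt d)$. Finally, $e^{t\xi_1}\ge e^{t-1}$ on the cap
$\{\xi_1\ge t/(1+t)\}$, whose normalized measure is at least
$c_d(1+t)^{-(d-1)/2}$.
\end{proof}

\begin{remark}[Dissipative drift]\label{rem:dissipative}
Suppose that $x\cdot b(x,a)\le c_0-c_1|x|^2$ for all $x$ and $a$, and let
$0<c<c_1/\Lambda$. Then
\[
\cL^ae^{c|x|^2}
\le c\big(\tr\Sigma+2c_0-2(c_1-c\Lambda)|x|^2\big)e^{c|x|^2}\le\lambda c_2
\]
for some $c_2\ge0$ independent of $\Omega$. If $B_R(0)\subset\Omega$, then
$(c_2+e^{c|x|^2})e^{-cR^2}$ is a barrier. The boundary factor in
Proposition~\ref{prop:pointwise} below therefore has Gaussian decay in $R$.
\end{remark}

\subsection{Residual majorants}

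\begin{lemma}[A semilinear Dirichlet problem]\label{lem:dirichlet}
Let $U$ be a ball, $c\ge0$, and $0\le f\in L^\infty(U)$. Let $F(x,\xi)$ be
measurable in $x$ and, for almost every $x$, $N$-Lipschitz in $\xi$ with
$F(x,0)=0$. Then
\[
cz-\tfrac12\tr(\Sigma D^2z)-F(x,\nabla z)=f\quad\text{in }U,
\qquad z=0\quad\text{on }\partial U
\]
has a solution $z\ge0$ with $\|z\|_{W^{2,p}(U)}\le C\|f\|_{L^p(U)}$ for every
$1<p<\infty$. The constant depends only on $d,p,\sigma,c,N$ and the radius of
$U$.
\end{lemma}

\begin{proof}
Write $P^0=c-\frac12\tr(\Sigma D^2\,\cdot\,)$. We claim that
\begin{equation}\label{eq:uniform}
\|z\|_{W^{2,p}}\le C\|P^0z-\mathbf b\cdot\nabla z\|_{L^p}
\qquad\text{for all }z\in W^{2,p}\cap W_0^{1,p}
\text{ and }\|\mathbf b\|_{L^\infty}\le N .
\end{equation}
Otherwise there are $z_j$ and $\mathbf b_j$ with $\|z_j\|_{W^{2,p}}=1$ and
$P^0z_j-\mathbf b_j\cdot\nabla z_j\to0$ in $L^p$. Along a subsequence,
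$\mathbf b_j\to\mathbf b$ weakly-$*$ in $L^\infty$, and $z_j\to z$ weakly in
$W^{2,p}$ and strongly in $W^{1,p}$. Then $P^0z=\mathbf b\cdot\nabla z$, so $z=0$
by (E2). Hence $P^0z_j\to0$ in $L^p$, which contradicts (E2) for $P^0$.

The map $Ty=(P^0)^{-1}(F(\cdot,\nabla y)+f)$ is continuous and compact on
$C^1(\overline U)$. If $z=tTz$ with $t\in[0,1]$, then
$P^0z-\mathbf b\cdot\nabla z=tf$, where
$\mathbf b=tF(\cdot,\nabla z)\nabla z/|\nabla z|^2$ on $\{\nabla z\ne0\}$ and
$\mathbf b=0$ elsewhere. Since $|\mathbf b|\le N$, estimate~\eqref{eq:uniform}
with $p>d$ bounds all such $z$ in $C^1(\overline U)$. By the Leray--Schauder
theorem \citep[Theorem~11.3]{gt2001}, $T$ has a fixed point. It is nonnegative
by (E1) and satisfies the stated estimates by~\eqref{eq:uniform}.
\end{proof}

Let $0\le f\in L^\infty(\Omega)$, extended by zero to $\R^d$. A
\emph{$q$-majorant} of $f$ is a $q$-weight $Z$ on $\Omega$ for which there is
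$z\in\cW(\Omega)$ with
\begin{equation}\label{eq:majorant}
0\le z\le Z,\qquad \cM_1z\ge f\qquad\text{in }\Omega .
\end{equation}
For a policy $\alpha$, let $\cR^\alpha f$ be the solution of
$P_\alpha y=\lambda f$ in $\cD$ with $y=0$ on $\partial\cD$. By the It\^o--Krylov
formula \citep{krylov1980}, $\cR^\alpha f(x)$ is the expectation of
$\lambda\int e^{-\lambda t}f(X_t)\,\mathrm dt$ along the trajectory of $\alpha$
started at $x$ and stopped on leaving $\cD$. Only the PDE definition is used
below. For $p>1$ and $0<q\le1$ set
\[
c_{p,q}:=\lambda-\frac{pK^2}{2(p-1)q^2}\Big(1-q+\frac1{p-1}\Big).
\]

\begin{lemma}[Three majorants]\label{lem:majorant}
Let $0\le f\in L^\infty(\Omega)$.
\begin{enumerate}
\item[(a)] If $\max\{1,d/2\}<p\le\infty$, then the constant
$C\|f\|_{L^p(\Omega)}$ is a $q_*$-majorant of $f$ for a structural $C$. For
$p=\infty$ one can take $C=1/\lambda$.
\item[(b)] If $1<p<\infty$, then $f$ has a $q_*$-majorant with
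$\|Z\|_{L^p(\Omega)}\le C\|f\|_{L^p(\Omega)}$, where $C$ depends on the
structural quantities and on $\diam\Omega$.
\item[(c)] If $1<p<\infty$, $0<q<1$ and $c_{p,q}>0$, then $q>q_*$, and $f$ has a
$q$-majorant such that $Z\le c_{p,q}^{-1}(\cR^\alpha f^p)^{1/p}$ for every
policy $\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) For $p=\infty$ take $z=\|f\|_{L^\infty}/\lambda$. For $p<\infty$ apply
Lemma~\ref{lem:dirichlet} on $\cD$ with $c=\lambda$ and $F=B_\Omega|\xi|$. The
solution satisfies $\cM_1z\ge f$ in $\Omega$. Let $z$ attain its maximum at
$x_0\in\cD$, define $R$ by $\varphi_d(\kappa R)=2$, and let $y$ solve the same
Dirichlet problem on $B_R(x_0)$. Write
$B_\Omega|\nabla z|=\mathbf b\cdot\nabla z$ with $|\mathbf b|\le B_\Omega$. In
view of~\eqref{eq:planewave}, (E1) with the drift $\mathbf b$ gives
\[
z\le y+\tfrac12z(x_0)\,\varphi_d(\kappa|x-x_0|)
\qquad\text{in }\cD\cap B_R(x_0).
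\]
Hence $z(x_0)\le2y(x_0)\le C\|f\|_{L^p}$, because
$W^{2,p}(B_R)\hookrightarrow L^\infty(B_R)$.

(b) Apply Lemma~\ref{lem:dirichlet} on a ball of radius $2\diam\Omega$
containing $\Omega$, with $c=0$ and
$F=(B_\Omega+\frac{1-q_*}{q_*}K\sqrt\Lambda)|\xi|$. Then
$\cM_1z\ge\cM_{q_*}z\ge f$ in $\Omega$, so we can take $Z=z$.

(c) Write $\bar c=c_{p,q}$. Since $0<\bar c\le\lambda-(1-q)K^2/(2q^2)$, we have
$q>q_*$. Apply Lemma~\ref{lem:dirichlet} on $\cD$ with $c=\lambda_q$ and
$F=\max_ab(x,a)\cdot\xi+\frac{1-q}qK|\sigma^\top\xi|$. Then $\cM_qz=f$, so $Z=z$
is a $q$-majorant. By~\eqref{eq:K},
\[
-\cL^\alpha z\le f-\lambda_qz+\frac Kq|\sigma^\top\nabla z| .
\]
On the open set $\{z>0\}$, completing the square in $|\sigma^\top\nabla z|$
gives
\begin{align*}
-\cL^\alpha z^p
&=-pz^{p-1}\cL^\alpha z-\tfrac12p(p-1)z^{p-2}|\sigma^\top\nabla z|^2\\
&\le pz^{p-1}f-\Big(p\lambda_q-\frac{pK^2}{2(p-1)q^2}\Big)z^p
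=pz^{p-1}f-\big(\lambda+(p-1)\bar c\big)z^p .
\end{align*}
Young's inequality gives $pz^{p-1}f\le(p-1)\bar cz^p+\bar c^{\,1-p}f^p$. Since
$\bar c\le\lambda$, we obtain $P_\alpha z^p\le\bar c^{\,-p}\lambda f^p$. Now (E1)
on $\{z>0\}$ yields $z^p\le\bar c^{\,-p}\cR^\alpha f^p$.
\end{proof}

\subsection{An error recursion on the whole training domain}

\begin{proposition}[Pointwise estimate]\label{prop:pointwise}
Let $q\in[q_*,1)$, let $Z_k$ be a $q$-majorant of $\zeta_k$ for each $k$, and let
$\omega$ be a barrier. Then, in $\Omega$ and for all $n\ge0$,
\begin{gather}
|e_n|\le q^nE_0+\sum_{k=1}^nq^{n-k}(Z_{k-1}+Z_k)+\frac{2M}{1-q}\,\ell(\omega),
\label{eq:pointwise}\\
0\le V-\hat v_n\le e_n+Z_n+(M+Q)\,\omega .\label{eq:loss}
\end{gather}
\end{proposition}

\begin{proof}
Let $z_k\le Z_k$ be as in~\eqref{eq:majorant}. We have
$P_n(\tilde v_n-\hat v_n)=r_n\le P_nz_n$ in $\Omega$ and
$\tilde v_n-\hat v_n\le M+Q$ on $\partial\Omega$, so (E1) gives~\eqref{eq:loss}.
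Estimate~\eqref{eq:pointwise} is trivial for $n=0$, so let $n\ge1$.

\emph{Step 1 (lower bound).} By~\eqref{eq:err1}, $P_n(e_n+z_n)\ge0$. Comparison
with the barriers $1$ and $\omega$ gives $-e_n\le Z_n+M\min\{1,\omega\}$. This is
at most the right-hand side of~\eqref{eq:pointwise}.

\emph{Step 2 (upper bound).} The boundary error of step $k$ can be charged
either to a constant, which later steps contract, or to $\omega$, which is small
in the interior. Fix $I\subset\{1,\dots,n\}$. Put $\varpi_k=1$ for $k\in I$ and
$\varpi_k=\omega$ otherwise. Starting from $E_0$ and $m_0=0$, define
\[
E_k=qE_{k-1}+Z_{k-1}+Z_k+2M\mathbf 1_{k\in I},
\qquad
m_k=m_{k-1}+2M\mathbf 1_{k\notin I}.
\]
Each $E_k$ is a $q$-weight. We claim that $e_k\le E_k+m_k\omega$ for
$0\le k\le n$. This holds for $k=0$. Assume it for $k-1$, and set
\[
f=e_{k-1}-m_{k-1}\omega,\qquad
w=e_{k-1}-e_k+z_{k-1}+z_k+2M\varpi_k .
\]
Then $f\le E_{k-1}$. By~\eqref{eq:err2}, \eqref{eq:majorant}
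and~\eqref{eq:err1},
\begin{align*}
P_kw&\ge h_{k-1}-r_{k-1}+r_k-\eta_k+\zeta_{k-1}+\zeta_k\\
&\ge h_{k-1}-r_{k-1}+|r_{k-1}|\ge\max\{0,P_*f\}.
\end{align*}
On $\partial\Omega$ we have $w\ge e_{k-1}+M\ge\max\{0,f\}$. Lemma~\ref{lem:key}
gives $f-w\le qE_{k-1}$, that is,
\[
e_k\le qE_{k-1}+z_{k-1}+z_k+m_{k-1}\omega+2M\varpi_k\le E_k+m_k\omega .
\]

\emph{Step 3 (summing the boundary errors).} Given $x\in\Omega$, put
$t=\omega(x)$ and choose $I=\{k:q^{n-k}\le t\}$. The boundary errors then
contribute $2M\sum_{j=0}^{n-1}\min\{q^j,t\}$ to $E_n(x)+m_nt$. It remains to show
that
\[
(1-q)\sum_{j\ge0}\min\{q^j,t\}\le\ell(t).
\]
This is clear for $t=0$ and for $t\ge1$. For $0<t<1$, let $J\ge1$ be the least
integer with $q^J\le t$, and put $y=q^J/t\in(q,1]$. The left-hand side equals
$t(J(1-q)+y)$, while $\ell(t)=t(1+\log y-J\log q)$. So we need
$y-1-\log y\le J(q-1-\log q)$. This holds because $s\mapsto s-1-\log s$ is
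nonnegative and decreasing on $(0,1]$.
\end{proof}

Once the values are controlled, the derivatives follow on a single ball that
does not depend on $n$.

\begin{proposition}[Sobolev estimate]\label{prop:sobolev}
Let $1<p<\infty$, let $\omega$ be a regular barrier, and let $x_0\in\Omega$ with
$\dist(x_0,\partial\Omega)>1$. Then for all $n\ge0$,
\[
\|e_n\|_{W^{2,p}(B_{1/2}(x_0))}
\le C\big(q_*^n(E_0+G)+C_\Omega S_n+M\ell(\omega(x_0))\big).
\]
Here $C$ is structural. If $p>d/2$, then $C_\Omega=1$. Otherwise $C_\Omega\ge1$
depends on the structural quantities and on $\diam\Omega$.
\end{proposition}

\begin{proof}
Let $Y_n$ denote the expression in parentheses, and note that
$q_*Y_{n-1}\le Y_n$. For $j=0,1,2$ put
$N_j(u)=\sup_{1/2\le t<1}(1-t)^j\|D^ju\|_{L^p(B_t(x_0))}$. These numbers are
finite for $u\in\cW(\Omega)$. For every $\eps>0$,
\begin{align*}
N_2(u)&\le C\Big(\sup_{1/2\le t<1}(1-t)^2\|\tr(\Sigma D^2u)\|_{L^p(B_t(x_0))}
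+N_1(u)+N_0(u)\Big),\\
N_1(u)&\le\eps N_2(u)+C_\eps N_0(u).
\end{align*}
The first inequality is the Calder\'on--Zygmund estimate for $u$ times a cutoff
between the radii $t$ and $(1+t)/2$. The second is the usual interpolation
inequality. Both appear in the proof of \citet[Theorem~9.11]{gt2001}.

On $B_1(x_0)$ we have $\omega\le e^\kappa\omega(x_0)$, and so
$\ell(\omega)\le e^\kappa\ell(\omega(x_0))$. Thus~\eqref{eq:pointwise} with
$q=q_*$ and Lemma~\ref{lem:majorant}(a) or (b) give $N_0(e_n)+\tau_n\le CY_n$.

By Lemma~\ref{lem:identities},
\[
\tfrac12\tr(\Sigma D^2e_n)=\lambda e_n-b_{\tilde a_n}\cdot\nabla e_n-g_n+r_n ,
\]
where $0\le g_0\le G$ and $0\le g_n\le2B_\Omega|\nabla e_{n-1}|+\eta_n$ for
$n\ge1$. Therefore
\[
N_2(e_0)\le C\big(N_1(e_0)+Y_0\big),\qquad
N_2(e_n)\le C\big(N_1(e_n)+N_1(e_{n-1})+Y_n\big)\quad(n\ge1).
\]
Interpolating with a sufficiently small structural $\eps$, we find a structural
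$C'$ such that
\[
N_2(e_0)\le C'Y_0,\qquad N_2(e_n)\le\tfrac12q_*N_2(e_{n-1})+C'Y_n .
\]
Induction gives $N_2(e_n)\le2C'Y_n$, and interpolation then bounds $N_1(e_n)$.
\end{proof}

\subsection{The main theorem}

\begin{theorem}[Interior error estimate for all iterations]\label{thm:main}
Let Assumptions~\ref{ass:main} and~\ref{ass:nn} hold, let $D\Subset\Omega$, and
put $\varrho=\dist(D,\partial\Omega)$. The following hold for every $n\ge0$.
\begin{enumerate}
\item[(i)] If $\max\{1,d/2\}<p\le\infty$, then, with a structural constant $C$,
\[
\|\tilde v_n-V\|_{L^\infty(D)}
\le q_*^nE_0+C\sum_{k=0}^nq_*^{n-k}\tau_k+2p_*M\,\ell(\omega_\varrho).
\]
\item[(ii)] If $1<p<\infty$ and $\varrho>1$, then, with $C$ and $C_\Omega$ as in
Proposition~\ref{prop:sobolev},
\[
\sup_{x\in D}\|\tilde v_n-V\|_{W^{2,p}(B_{1/2}(x))}
\le C\Big(q_*^n(E_0+G)+C_\Omega\sum_{k=0}^nq_*^{n-k}\tau_k
+M\,\ell(\omega_\varrho)\Big).
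\]
\item[(iii)] If $p_*<p<\infty$, there is $q\in(q_*,1)$ with $c_{p,q}>0$. For
every such $q$, all policies $\alpha_0,\dots,\alpha_n$, and all $x\in D$,
\[
|\tilde v_n(x)-V(x)|
\le q^nE_0+\frac2{q\,c_{p,q}}\sum_{k=0}^nq^{n-k}
\big(\cR^{\alpha_k}\zeta_k^p(x)\big)^{1/p}
+\frac{2M}{1-q}\,\ell(\omega_\varrho).
\]
If $p\ge4+2K^2/\lambda$, one can take $q=1-1/p$, and then $c_{p,q}\ge\lambda/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
For each $x\in D$, take the regular barrier of Lemma~\ref{lem:barrier} with
$\omega(x)\le\omega_\varrho$. Part (ii) is then Proposition~\ref{prop:sobolev}.
The sum in~\eqref{eq:pointwise} is at most $(2/q)\sum_{k=0}^nq^{n-k}Z_k$. So the
estimates in (i) and (iii) follow from Proposition~\ref{prop:pointwise} and from
parts (a) and (c) of Lemma~\ref{lem:majorant}.

It remains to check the choice of $q$ in (iii). The number
$c_{p,1}=\lambda-pK^2/(2(p-1)^2)$ is positive exactly when $p>p_*$, and
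$c_{p,q}$ is continuous in $q$. For $p\ge4+2K^2/\lambda$ and $q=1-1/p$,
Bernoulli's inequality gives
\[
\lambda-c_{p,q}\le\frac{K^2p^3}{(p-1)^4}\le\frac{K^2}{p-4}\le\frac\lambda2 .
\qedhere
\]
\end{proof}

With $p=2$, part (ii) shows that the continuous least-squares loss controls the
interior $H^2$ error in every dimension, up to the iteration and boundary terms.
With $\alpha_k=\tilde a_k$, part (iii) is a guarantee for on-policy collocation,
which \citet{kim2025} used as an empirical safeguard. The learned policies are
covered by~\eqref{eq:loss}.

\subsection{Doubly exponential convergence for strongly concave rewards}

We now add the hypothesis
\begin{equation}\label{eq:quadgap}
g_n\le\Gamma|\nabla e_{n-1}|^2\quad\text{in }\Omega,\qquad n\ge1,
\end{equation}
for some constant $\Gamma$. It is the usual quadratic remainder of a Newton step.

\begin{remark}[Relation to the earlier hypotheses]\label{rem:compare}
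The hypotheses of \citet[Theorem~6.14]{kim2025} imply~\eqref{eq:quadgap}, even
without $\gamma<1$ and without the assumed convergence of exact PI. There
$\eta_n=0$ and $b$ is $B_a$-Lipschitz in $a$. By their Proposition~6.1 and
Assumption~6.6, the greedy action is a single-valued
$\theta_{\mathcal D}$-Lipschitz function of the gradient on a closed ball that
contains $\nabla\tilde v_n(x)$ and $\nabla v_n(x)$ for all $n$ and all
$x\in\Omega$. By Proposition~\ref{prop:monotone}, this ball also contains
$\nabla V(x)$. Hence~\eqref{eq:err2} gives~\eqref{eq:quadgap} with
$\Gamma=B_a\theta_{\mathcal D}$.
\end{remark}

\begin{theorem}[Doubly exponential estimate]\label{thm:quadratic}
In the setting of Theorem~\ref{thm:main}, assume~\eqref{eq:quadgap}, and let
$d<p<\infty$, $\bar\tau\le1$ and $\varrho>1$. Then for all $n\ge1$,
\begin{align*}
\|\tilde v_n-V\|_{L^\infty(D)}+\|\nabla\tilde v_n-\nabla V\|_{L^\infty(D)}
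&\le C\big(\chi^{2^n}+\bar\tau+\omega_\varrho\big),\\
\|V-\hat v_n\|_{L^\infty(D)}
&\le C\big(\chi^{2^n}+\bar\tau^2+\omega_\varrho\big)+Q\,\omega_\varrho .
\end{align*}
The constants $C$ and $\chi\in(0,1)$ depend only on the structural quantities
and on upper bounds for $\Gamma,E_0,G$ and $M$.
\end{theorem}

\begin{proof}
Fix a regular barrier $\omega$. All constants below have the stated dependence
and do not depend on $\omega$. Let
$\Omega_1=\{x\in\Omega:\dist(x,\partial\Omega)>1\}$.

\emph{Step 1 (a first gradient bound).} Proposition~\ref{prop:sobolev}, the
embedding $W^{2,p}\hookrightarrow C^1$, and $\ell(t)\le4t^{3/4}$ give
\begin{equation}\label{eq:grad0}
|\nabla e_n|\le C_1\big(q_*^n+\bar\tau+\omega^{3/4}\big)
\quad\text{in }\Omega_1,\qquad n\ge0 .
\end{equation}
Define $\delta_n:=\sup_{\Omega_1}(|\nabla e_n|-2C_1\omega^{3/4})_+$, so that
$\delta_n\le C_1(q_*^n+\bar\tau)$.

\emph{Step 2 (one Newton step).} On $\Omega_1\cap\{\omega\le1\}$,
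hypothesis~\eqref{eq:quadgap} gives
$g_{n+1}\le2\Gamma\delta_n^2+8\Gamma C_1^2\omega^{3/2}$. On the rest of $\Omega$
we have $\omega\ge e^{-\kappa}$, because $\omega$ is regular, and there we use
$g_{n+1}\le G$. Hence
\begin{equation}\label{eq:gbound}
0\le g_{n+1}\le2\Gamma\delta_n^2+C\min\{1,\omega\}^{3/2}\quad\text{in }\Omega .
\end{equation}
The function $\phi(t)=t/(1+\sqrt t)$ is increasing and concave, and
\[
\phi(t)\le t,\qquad
\phi(t)-t\phi'(t)=\frac{t^{3/2}}{2(1+\sqrt t)^2}\ge\tfrac18\min\{1,t\}^{3/2}.
\]
Consequently, for every policy $\alpha$,
\[
P_\alpha\phi(\omega)
=\phi'(\omega)P_\alpha\omega+\lambda\big(\phi(\omega)-\omega\phi'(\omega)\big)
-\tfrac12\phi''(\omega)|\sigma^\top\nabla\omega|^2
\ge\tfrac\lambda8\min\{1,\omega\}^{3/2}.
\]
Thus $y=2\Gamma\delta_n^2/\lambda+C\phi(\omega)$ satisfies
$P_{n+1}y\ge g_{n+1}$ for a suitable $C$. By Lemma~\ref{lem:majorant}(a), there
is $z$ with $0\le z\le C\bar\tau$ and $P_{n+1}z\ge|r_{n+1}|$. Now
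\eqref{eq:err1} and (E1) give $V-\hat v_{n+1}\le y+Q\omega$ and
$|e_{n+1}|\le y+z+M\omega$. So, in $\Omega$,
\begin{equation}\label{eq:newton}
V-\hat v_{n+1}\le C(\delta_n^2+\omega)+Q\omega,
\qquad
|e_{n+1}|\le C(\delta_n^2+\bar\tau+\omega).
\end{equation}
For $x\in\Omega_1$, apply (E3) to $e_{n+1}$ on $B_1(x)$, where
$\omega\le e^\kappa\omega(x)$. With~\eqref{eq:gbound} and~\eqref{eq:newton} this
yields $C_2\ge C_1$ such that
\begin{equation}\label{eq:grad1}
|\nabla e_{n+1}|\le C_2(\delta_n^2+\bar\tau+\omega)\quad\text{in }\Omega_1 .
\end{equation}

\emph{Step 3 (closing the recursion).} Put $s=(2C_1/C_2)^4$, and choose $n_0$
with $q_*^{n_0}\le\min\{s^{3/4},1/(8C_2^2)\}$. Let $n\ge n_0$. Where
$\omega\le s$ we have $C_2\omega\le2C_1\omega^{3/4}$, and we
use~\eqref{eq:grad1}. Where $\omega>s$ we have $q_*^{n+1}\le\omega^{3/4}$, and we
use~\eqref{eq:grad0}. Together these give
\[
\delta_{n+1}\le C_2(\delta_n^2+\bar\tau),\qquad n\ge n_0 .
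\]
With $u_n=C_2\delta_n$ and $t=C_2^2\bar\tau$, this reads $u_{n+1}\le u_n^2+t$.
If $t\le1/8$, then $u_{n_0}\le1/4$, and induction based on
$u_{n+1}\le2\max\{u_n^2,t\}$ gives
\[
u_n\le\max\big\{2t,\ \tfrac12\,2^{-2^{n-n_0}}\big\},\qquad n\ge n_0 .
\]
Put $\chi=2^{-2^{-n_0}}$. If $t>1/8$ or $n<n_0$, then $\chi^{2^n}+\bar\tau$ is
bounded below by a positive constant, while $\delta_n\le2C_1$. In all cases,
therefore, $\delta_n\le C(\chi^{2^n}+\bar\tau)$, and so
$\delta_n^2\le C(\chi^{2^{n+1}}+\bar\tau^2)$. Insert this
in~\eqref{eq:newton} and~\eqref{eq:grad1}, and for each $x\in D$ choose $\omega$
as in Lemma~\ref{lem:barrier}.
\end{proof}

By Remark~\ref{rem:compare} and Lemma~\ref{lem:barrier}, this theorem
contains~\eqref{eq:old}, up to the value of the constant, when $\bar\tau\le1$.
For $\bar\tau>1$, Theorem~\ref{thm:main}(i) does the same.

\section{Exactly solvable examples}

We test the estimates against explicit solutions. Throughout, $d=1$ and
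$\sigma=1$. The coefficients are bounded, so (A4) holds with $\Psi=1$ and
$\Phi=\cosh(cx)$ for small $c>0$.

The attenuation rate cannot be raised, as \citet{kim2025} observed for the
linear equation. Indeed, if $b\equiv B_\Omega$, $L\equiv0$ and $\Omega=(-R,R)$,
then $\tilde v_n=Me^{\kappa(x-R)}$ has zero residual while $V=0$.

\subsection{The contraction factor and the critical moment}

Let $\mu_\pm=\frac12(\sqrt{K^2+8\lambda}\pm K)$, so that
$\mu_-/\mu_+=1-q_*=1/p_*$. For small $\eps>0$ define $U_\pm\in C^{1,1}(\R)$ and
$f_\pm$ by
\[
U_\pm(x)=
\begin{cases}
e^{-\mu_\pm|x|},&|x|\ge\eps,\\[2pt]
e^{-\mu_\pm\eps}\Big(1+\mu_\pm\dfrac{\eps^2-x^2}{2\eps}\Big),&|x|<\eps,
\end{cases}
\qquad
f_\pm=\lambda U_\pm-\tfrac12U_\pm''\pm\tfrac K2|U_\pm'| .
\]
Then $f_\pm=0$ for $|x|>\eps$, and $f_\pm=\mu_\pm/(2\eps)+O(1)$ for $|x|<\eps$.
Setting $f_\pm=0$ at $|x|=\eps$, we have
\begin{equation}\label{eq:fpm}
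0\le f_-\le\big(1-q_*+O(\eps)\big)f_+ .
\end{equation}
If a policy $\alpha$ has the outward drift $\frac K2\sgn x$, then
$P_\alpha U_+=f_+$. The function $U_-$ solves~\eqref{eq:hjb} for
$H=\frac K2|\xi|+f_-(x)$.

\begin{proposition}[Optimality of $q_*$]\label{prop:sharp}
For all $K,\lambda>0$ and $q<q_*$, there are a problem satisfying
Assumption~\ref{ass:main} and an initial policy for which
$\|V-v_1\|_{L^\infty(\R)}>q\|V-v_0\|_{L^\infty(\R)}$. The problem can be chosen
with $A$ convex, $b$ linear in $a$, and $L$ bounded and strongly concave in $a$.
\end{proposition}

\begin{proof}
Let $a=(a',a'')\in A=[-1,1]\times[0,1]$ and $\bar a(x)=(\sgn x,1)$. Take
\[
b(x,a)=\tfrac K2a',\qquad L(x,a)=a''f_-(x)-\eps|a-\bar a(x)|^2 .
\]
Without the quadratic term the value function would be $U_-$. That term is at
most $5\eps$, so $U_--5\eps/\lambda\le V\le U_-$. The policy $a_0=(\sgn x,0)$ has
the constant value $v_0=-\eps/\lambda$. Hence $\|V-v_0\|_{L^\infty}=1+O(\eps)$,
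and the only greedy policy is $a_1=\bar a$. Since $P_{a_1}v_1=f_-$, comparison
and~\eqref{eq:fpm} give $v_1\le(1-q_*+O(\eps))U_+$. Thus
$(V-v_1)(0)\ge q_*-O(\eps)$, and it suffices to take $\eps$ small.
\end{proof}

\begin{proposition}[Optimality of $p_*$]\label{prop:threshold}
Let $1\le p<p_*$. An estimate of the form in Theorem~\ref{thm:main}(iii), with
some $q<1$ and with coefficients depending only on $p,K,\lambda$, is false. This
is so even for exact greedy steps and $\alpha_k=\tilde a_k$.
\end{proposition}

\begin{proof}
Fix a small $\eps$, and take $A=[-1,1]$, $b=\frac K2a$ and $L=f_-(x)$, so that
$V=U_-$. Let $\tilde v_n=0$ and $\tilde a_n=\sgn x$ for all $n$. Then $\eta_n=0$,
$\zeta_n=f_-$, and $E_0,M\le U_-(0)$ for every $\Omega$. Since
$\lambda f_-^p\le Cf_+$, (E1) gives $\cR^{\tilde a_n}\zeta_n^p\le CU_+$. In the
supposed estimate, let $n\to\infty$ and then let $\Omega=(-R,R)$ with
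$R\to\infty$. We obtain $e^{-\mu_-x}\le Ce^{-\mu_+x/p}$ for all $x>\eps$, which
forces $p\ge\mu_+/\mu_-=p_*$.
\end{proof}

\subsection{The number of iterations}

By Theorem~\ref{thm:ideal}, $\lceil2+K^2/(2\lambda)\rceil$ exact steps reduce the
sup-norm error by a factor of $e$. The next example shows that this count is
correct up to a logarithm. It also shows that, under Assumption~\ref{ass:main}
alone, convergence on $\R^d$ need not be superlinear.

\begin{proposition}[A travelling front]\label{prop:front}
For each value of the ratio $K^2/\lambda\ge8$, there is a problem with two
actions and an initial policy such that $0<\|V-v_0\|_{L^\infty(\R)}<\infty$ and
\[
\|V-v_n\|_{L^\infty(\R)}
\ge\exp\Big(-8n\frac\lambda{K^2}\log\frac{K^2}\lambda\Big)
\|V-v_0\|_{L^\infty(\R)},\qquad n\ge0 .
\]
\end{proposition}

\begin{proof}
Take $K=2$, $\lambda\le1/2$, $A=\{-1,1\}$ and $b=a$. Put $\mu=2\lambda$ and
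$c=\lambda+\mu-\mu^2/2>0$, and let $L(x,-1)=0$ and
$L(x,1)=-ce^{-\mu\max\{x,0\}}$. Then $V=0$. For $s\ge0$, let $\alpha_s$ equal $1$
on $(s,\infty)$ and $-1$ elsewhere. Substitution shows that
$v^{\alpha_s}(x)=-e^{-\mu s}\psi(x-s)$, where $\psi\in C^{1,1}(\R)$ is given by
\[
\psi(y)=e^{-\mu y}-\frac{\mu_++\mu}{2\mu_+}e^{-\mu_+y}\quad(y\ge0),
\qquad
\psi(y)=\frac{\mu_+-\mu}{2\mu_+}e^{\mu_+y}\quad(y\le0),
\]
and $\mu_+=1+\sqrt{1+2\lambda}$. The greedy action at $x=s+y$ is the sign of
$-2e^{-\mu s}\psi'(y)+L(x,1)$. This quantity is negative for $y<0$. For $y\ge0$
it has the sign of $(\lambda+2\lambda^2)e^{-\mu y}-(\mu_++\mu)e^{-\mu_+y}$.
Hence the next policy equals $\alpha_{s+\delta}$ almost everywhere, where
\[
0<\delta=\frac1{\mu_+-\mu}\log\frac{\mu_++\mu}{\lambda+2\lambda^2}
\le\log\frac4\lambda .
\]
Starting from $\alpha_0$, we obtain
$\|V-v_n\|_{L^\infty}=e^{-2\lambda\delta n}\|\psi\|_{L^\infty}$, and the claim
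follows.
\end{proof}

\section{Discussion and Conclusion}

Policy iteration for drift-controlled diffusions has a contraction factor that
plays the part of the discount factor of a Markov decision process. It depends
only on $K^2/\lambda$, and it survives residual errors, inexact maximization,
and arbitrary bounded errors on the boundary. One training domain therefore
supports any number of iterations. This is consistent with the experiments of
\citet{kim2025}, in which the observed contraction did not deteriorate as the
Lipschitz constant of the greedy map grew.

Several limitations remain. The estimates concern population residuals, and we
do not address their estimation from samples or the training of the networks.
The factor $q_*$ approaches one when the noise is small, as
Propositions~\ref{prop:sharp} and~\ref{prop:front} show it must. In a given
family of models, $K$ and $B_\Omega$ may grow with the dimension. The structural
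constants in parts (i) and (ii) of Theorem~\ref{thm:main} and the constants in
Theorem~\ref{thm:quadratic} are not explicit. Finally, we do not know whether
the logarithm in $\ell(\omega_\varrho)$, which is absent from
Theorem~\ref{thm:quadratic}, is needed in general.

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1996)]{bertsekas1996}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Neuro-Dynamic Programming}. Athena Scientific, 1996.

\bibitem[Cho and Kim(2026)]{cho2026}
N.~Cho and Y.~Kim.
Policy iteration for stationary discounted Hamilton--Jacobi--Bellman equations:
a viscosity approach. arXiv:2604.10191.

\bibitem[Ernst et~al.(2019)]{ernst2019}
P.~A. Ernst, W.~S. Kendall, G.~O. Roberts and J.~S. Rosenthal.
MEXIT: maximal un-coupling times for stochastic processes.
\emph{Stochastic Process. Appl.} 129:355--380, 2019.

\bibitem[Gilbarg and Trudinger(2001)]{gt2001}
D.~Gilbarg and N.~S. Trudinger.
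\emph{Elliptic Partial Differential Equations of Second Order}. Springer, 2001.

\bibitem[Gomes et~al.(2026)]{gomes2026}
D.~A. Gomes, X.~Guo, Y.~Kim, H.~V. Tran and Y.~P. Zhang.
Newton's method and policy iterations for viscous Hamilton--Jacobi equations.
arXiv:2611.15678.

\bibitem[Howard(1960)]{howard1960}
R.~A. Howard. \emph{Dynamic Programming and Markov Processes}. MIT Press, 1960.

\bibitem[Ito et~al.(2021)]{ito2021}
K.~Ito, C.~Reisinger and Y.~Zhang.
A neural network-based policy iteration algorithm with global $H^2$-superlinear
convergence for stochastic games on domains.
\emph{Found. Comput. Math.} 21:331--374, 2021.

\bibitem[Jacka et~al.(2017)]{jacka2017}
S.~D. Jacka, A.~Mijatovi\'c and D.~\v{S}iraj.
Coupling and a generalised policy iteration algorithm in continuous time.
arXiv:1707.07834.

\bibitem[Jiao et~al.(2026)]{jiao2026}
Y.~Jiao, P.~Wu, J.~Z. Yang, R.~Zhang and T.~Zhou.
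Policy and value iteration for entropy-regularized stochastic control.
arXiv:2611.34002.

\bibitem[Kerimkulov et~al.(2020)]{kerimkulov2020}
B.~Kerimkulov, D.~\v{S}i\v{s}ka and \L.~Szpruch.
Exponential convergence and stability of Howard's policy improvement algorithm
for controlled diffusions. \emph{SIAM J. Control Optim.} 58:1314--1340, 2020.

\bibitem[Kim et~al.(2025)]{kim2025}
Yeongjong Kim, Minseok Kim, Yeoneung Kim and Namkyeong Cho.
Physics-informed policy iteration for high-dimensional
Hamilton--Jacobi--Bellman equations: interior error bounds without boundary
data. arXiv:2508.01718.

\bibitem[Kim et~al.(2026a)]{kim2026a}
Minseok Kim, Yeongjong Kim, Namkyeong Cho and Yeoneung Kim.
Monotone neural policy iteration for high-dimensional first-order
Hamilton--Jacobi--Bellman equations. arXiv:2605.07116.

\bibitem[Kim et~al.(2026b)]{kim2026b}
Yeongjong Kim, Jiwoong Jang and Yeoneung Kim.
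Penalty-uniform localization for state-constrained policy iteration.
arXiv:2609.16829.

\bibitem[Krylov(1980)]{krylov1980}
N.~V. Krylov. \emph{Controlled Diffusion Processes}. Springer, 1980.

\bibitem[Ma et~al.(2024)]{ma2024}
J.~Ma, G.~Wang and J.~Zhang.
Convergence analysis for entropy-regularized control problems: a probabilistic
approach. arXiv:2406.10959.

\bibitem[Miao(2026)]{miao2026}
L.~Miao.
Global Sobolev convergence of Howard iteration for finite-horizon controlled
diffusions. arXiv:2609.15607.

\bibitem[Munos(2003)]{munos2003}
R.~Munos. Error bounds for approximate policy iteration.
In \emph{Proc. 20th International Conference on Machine Learning}, 2003.

\bibitem[Puterman and Brumelle(1979)]{puterman1979}
M.~L. Puterman and S.~L. Brumelle.
On the convergence of policy iteration in stationary dynamic programming.
\emph{Math. Oper. Res.} 4:60--69, 1979.

\bibitem[Raissi et~al.(2019)]{raissi2019}
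M.~Raissi, P.~Perdikaris and G.~E. Karniadakis.
Physics-informed neural networks: a deep learning framework for solving forward
and inverse problems involving nonlinear partial differential equations.
\emph{J. Comput. Phys.} 378:686--707, 2019.

\bibitem[Tran et~al.(2024)]{tran2024}
H.~V. Tran, Z.~Wang and Y.~P. Zhang.
Policy iteration for exploratory Hamilton--Jacobi--Bellman equations.
arXiv:2406.00612.

\bibitem[V\"ollering(2016)]{vollering2016}
F.~V\"ollering. On maximal agreement couplings. arXiv:1608.01511.

\bibitem[Wang et~al.(2022)]{wang2022}
C.~Wang, S.~Li, D.~He and L.~Wang.
Is $L^2$ physics-informed loss always suitable for training physics-informed
neural network? In \emph{Advances in Neural Information Processing Systems} 35,
2022.

\bibitem[Wang and Zhou(2027)]{wangzhou2027}
Z.~Wang and Z.~Zhou.
Infinite-horizon policy iteration for controlled diffusions with unbounded
coefficients. arXiv:2612.43583.

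\bibitem[Yang and Kim(2026)]{yang2026}
H.~J. Yang and Y.~Kim.
Finite-difference neural policy iteration for high-dimensional degenerate
Hamilton--Jacobi equations. arXiv:2611.28639.

\bibitem[Yao et~al.(2026)]{yao2026}
C.~Yao, Y.~P. Zhang, L.~Yang and Y.~Zhu.
A model-free continuous-time RL algorithm from discrete-time off-policy data
with end-to-end guarantees. arXiv:2610.28915.

\end{thebibliography}

\end{document}
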